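\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fd}{\mathcal{F}_{\mathrm{dist}}}
\newcommand{\Frr}{\mathcal{F}_{\mathrm{rr}}^{0}}
\newcommand{\Mrat}{\mathcal{M}_{\mathrm{ratio}}}
\newcommand{\Mrr}{\mathcal{M}_{\mathrm{rr}}^{0}}
\newcommand{\Mun}{\mathcal{M}_{\mathrm{univ}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Moments and real-rooted characteristic polynomials]{Moments of distributions with real-rooted characteristic polynomial}
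\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M{\l}otkowski proved that a real rational function vanishing at $0$ is the free $R$-transform of a probability distribution if an associated characteristic polynomial has only real roots. This condition is not necessary. We show, however, that for every distribution $\mu$ with rational free $R$-transform and every $N$, some distribution which satisfies the condition has exactly the same first $N$ moments. If $\mu$ itself violates the condition, then the degree needed grows at least exponentially in $N$. We also prove an exponential upper bound under a regularity assumption, which holds for all but finitely many free powers of such a $\mu$.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

In this paper we ask how far a criterion for positive definiteness, due to M{\l}otkowski \cite{M}, can reach. We keep his notation. Thus $\mathcal{F}$ consists of the functions $F(w)=wP(w)/Q(w)$, where $P,Q$ are coprime real polynomials with constant term $1$, and the inverse of $F$ near $0$ is written as $\sum_{k\ge0}s_k(F)z^{k+1}$. If the $s_k(F)$ are the moments of a probability distribution $\mu$, then $F\in\Fd$. In that case $\mu$ has compact support and rational free $R$-transform $R_\mu(w)=w/F(w)-1$. These distributions form the class $\Mrat$.

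Let $\Frr$ be the set of those $F\in\mathcal{F}$ whose \textit{characteristic polynomial}
\[
\chi_F=(wP)'Q-wPQ'
\]
has only real roots. The criterion \cite[Proposition~2.7]{M} states that $\Frr\subseteq\Fd$. The corresponding distributions form the class $\Mrr$. The criterion accounts for most of the examples in \cite{M}, but it already fails for the free convolution $\mathrm{MP}(1,1)\boxplus\mathrm{MP}(-1,1)$ of two Marchenko--Pastur laws.

Can this failure be detected from finitely many moments? For a compactly supported distribution $\mu$, with moments $s_k(\mu)$, put
\[
d_N(\mu):=\min\left\{\deg F:\ F\in\Frr,\ \ s_k(F)=s_k(\mu)\hbox{ for }k\le N\right\},
\]
where $\deg F=\max\{1+\deg P,\deg Q\}$ and $\min\emptyset=\infty$. We prove the following.
\begin{itemize}
\item If $\mu\in\Mrat$ then $d_N(\mu)<\infty$ for every $N$. So the criterion has a converse: $F\in\mathcal{F}$ belongs to $\Fd$ if and only if each of its Taylor polynomials at $0$ is shared by an element of $\Frr$ (Theorem~\ref{thm:converse}).
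\item If $\mu\in\Mrat\setminus\Mrr$ then $d_N(\mu)\ge e^{cN}$ for some $c>0$ and all large $N$ (Theorem~\ref{thm:lower}).
\item If $\mu$ is \textit{regular} (Definition~\ref{def:regular}) then $d_N(\mu)\le e^{CN}$ for some $C$, whether or not $R_\mu$ is rational (Theorem~\ref{thm:upper}). If $\mu\in\Mrat$ is not a point mass, then all but finitely many of its free powers are regular (Proposition~\ref{pro:powers}).
\item For $N\ge2$, the first $N$ moments of the elements of $\Mrr$ other than point masses fill exactly the interior of the set of such vectors for compactly supported distributions with univalent Cauchy transform (Theorem~\ref{thm:body}).
\end{itemize}
For those $\mu\in\Mrat\setminus\Mrr$ which are not regular we obtain finiteness and the lower bound, but no explicit upper bound.

The polynomial case $Q=1$ of the criterion goes back to Liszewska and M{\l}otkowski \cite{LM}. Within polynomials there is no such converse, because of the Laguerre--P\'olya phenomenon (Remark~\ref{rem:poly}). Distributions with univalent Cauchy transform were studied by Franz, Hasebe and Schlei{\ss}inger \cite{FHS}.

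The elements of $\Frr$ are rational functions with only real critical points. Eremenko and Gabrielov \cite{EG} classified such functions by their critical points and their nets $F^{-1}(\R\cup\{\infty\})$, whereas we determine their possible Taylor polynomials at a non-critical real point. The closest approximation theorems known to us are those of D.~Bishop \cite{DB} and Lazebnik \cite{L}. The former approximates continuous functions on an interval by polynomials whose critical points lie in that interval, and does not control derivatives. The latter approximates topological nets by nets of rational functions, whose critical points need not be real. Neither gives exact interpolation.

Our upper bound is proved by quasiconformal surgery. The idea of gluing model maps along thin sets is taken from C.~Bishop \cite{CB}, and interpolating maps like those of Section~\ref{sub:maps} are used in \cite{L}. Corrections by a fixed point theorem appear in \cite{BL,DB}. What we add is a model map with only real critical points, together with estimates which are uniform in $N$.

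Section~\ref{sec:regular} introduces regular distributions, and Section~\ref{sec:lower} contains the lower bound. The model map is built from Legendre polynomials in Section~\ref{sec:legendre} and is used for the upper bound in Section~\ref{sec:upper}. In Section~\ref{sec:posdef} we derive the converse of the criterion. We end with two families of examples from \cite{M}.

\section{Regular distributions}\label{sec:regular}

All distributions in this paper have compact support, and $\C^+$ is the open upper half-plane. For a distribution $\mu$ put
\[
G_\mu(x):=\int_\R\frac{\mu(dy)}{x-y},\qquad f_\mu:=\frac{1}{G_\mu}.
\]
The functions $f_\mu$ are precisely the holomorphic maps $\C^+\to\C^+$ which have a convergent expansion $x+b_1+b_2/x+\ldots$ at infinity, with real coefficients. The inverse of $f_\mu$ near infinity is
\[
H_\mu(z)=z\big(1+R_\mu(1/z)\big).
\]
Two distributions have the same first $N$ moments if and only if their functions $f$, or equivalently their functions $H$, differ by $O(z^{-N})$.

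For $F\in\mathcal{F}$ put $H_F(z):=1/F(1/z)$. In this way we obtain all real rational functions of the form $z+O(1)$ at infinity. If $F$ corresponds to $\mu$ then $H_F=H_\mu$. The roots of $\chi_F$ are the finite critical points of $F$, multiple poles included. Therefore
\begin{equation}\label{eq:locinj}
F\in\Frr\quad\Longleftrightarrow\quad H_F\hbox{ is locally injective on }\C^+.
\end{equation}

Let $\Mun$ be the class of those $\mu$ for which $f_\mu$ is injective on $\C^+$. Then $H_\mu$ extends to a conformal map of $\Omega_\mu:=f_\mu(\C^+)$ onto $\C^+$. If $H_\mu$ is rational then $H_\mu\circ f_\mu=\mathrm{id}$ on all of $\C^+$, so $\Mrat\subseteq\Mun$.

\begin{definition}\label{def:regular}
We call $\mu\in\Mun$ \textit{regular} if $\Omega_\mu=\C^+\setminus K$, where $K=K_1\cup\ldots\cup K_m$, $m\ge1$, and the $K_j$ are disjoint compact sets, each symmetric with respect to $\R$ and bounded by an analytic Jordan curve without singular points.
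\end{definition}

For instance, the Wigner law $\mathrm{W}(t)$ is regular, with $H(z)=z+t/z$ and $K=\{|z|\le\sqrt t\}$.

\begin{proposition}\label{pro:test}
Let $\mu\in\Mrat$ be different from a point mass and put $H:=H_\mu$. Suppose that every zero $z$ of $H'$ with $H(z)\in\R$ is real and simple. Then $\mu$ is regular.
\end{proposition}

\begin{proof}
The algebraic function $f:=f_\mu$ extends continuously to $\C^+\cup\R\cup\{\infty\}$, and the extension is injective because $H\circ f=\mathrm{id}$. The set $J:=\{x\in\R:\Im f(x)>0\}$ is open and bounded. It is nonempty because $\mu$ is not a point mass.

Let $x_0\in\partial J$. Then $f(x_0)$ is real and $H'(f(x_0))=0$, for otherwise $f$ would be real near $x_0$. This zero is simple. Hence near $f(x_0)$ the set $H^{-1}(\R)$ consists of a real segment and a symmetric analytic arc perpendicular to it, and $\Omega_\mu$ is one of the four resulting sectors. In particular $f$ is real on one side of $x_0$.

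So $J$ is a finite union of intervals with disjoint closures. Since $H'\ne0$ on $f(J)$, the image of each closure forms, together with its mirror image, an analytic Jordan curve. These curves are disjoint. The domain $\Omega_\mu$ is unbounded and its boundary in $\C^+$ consists of their upper halves. Hence the curves are not nested and $\Omega_\mu$ is the part of $\C^+$ outside them.
\end{proof}

\begin{proposition}\label{pro:powers}
If $\mu\in\Mrat$ is not a point mass, then $\mu^{\boxplus t}$ is regular for all but finitely many of those $t>0$ for which it exists.
\end{proposition}

\begin{proof}
The free power corresponds to $H_t(z)=z+t\varphi(z)$, where $\varphi(z):=H_\mu(z)-z$ is nonconstant and finite at infinity. A multiple zero of $H_t'$ satisfies $\varphi''(z)=0$ and $t=-1/\varphi'(z)$, which leaves finitely many $t$.

The set of those $t>0$ for which $H_t'$ has a non-real zero $z$ with $H_t(z)\in\R$ is semialgebraic. Suppose it is infinite. Then it contains a compact interval of positive length, near which the zeros of $H_t'$ are analytic functions of $t$. One of them, $z(t)$, has the stated property for infinitely many $t$, so $H_t(z(t))$ is real on the whole interval. Its derivative in $t$ equals $\varphi(z(t))$, which is therefore real too. Then $z(t)=H_t(z(t))-t\varphi(z(t))$ is real, a contradiction. Now apply Proposition~\ref{pro:test}.
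\end{proof}

Write $\mathbf{s}_N(\mu):=(s_1(\mu),\ldots,s_N(\mu))$.

\begin{lemma}\label{lem:perturb}
Let $\mu\in\Mun$ and $N\ge1$.
\begin{itemize}
\item[(a)] $\mathbf{s}_N(\mu)$ is a limit of vectors $\mathbf{s}_N(\mu')$ with $\mu'$ regular.
\item[(b)] If $\Omega_\mu$ is not dense in $\C^+$, then every vector in some neighbourhood of $\mathbf{s}_N(\mu)$ equals $\mathbf{s}_N(\mu')$ for a regular $\mu'$.
\item[(c)] If $\mu\in\Mrat$ is not a point mass, then $\Omega_\mu$ is not dense in $\C^+$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu$ be supported in $(-2L,2L)$. Then $f_\mu$ is holomorphic and injective on $\C\setminus[-2L,2L]$. For $r\ge L$ define $e_r$ by
\[
e_r(\zeta+r^2/\zeta)=\zeta+L^2/\zeta,\qquad|\zeta|>r.
\]
Then $e_L=\mathrm{id}$, and for $r>L$ the range of $e_r$ is the exterior of an ellipse surrounding $[-2L,2L]$. So $f_\mu\circ e_r$ comes from a regular distribution, and (a) follows on letting $r\to L$.

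For (b), take a closed disc $U\subseteq\C^+\setminus\Omega_\mu$ with centre $z_0$. Choose real polynomials $p_{\mathbf c}$, depending linearly on $\mathbf{c}\in\R^N$, such that
\[
\gamma_{\mathbf c}(z):=z+\frac{p_{\mathbf c}(z)}{(z-z_0)^N(z-\overline{z_0})^N}
=z+\sum_{k=1}^{N}c_kz^{1-k}+O(z^{-N}).
\]
For small $\mathbf c$ the function $\gamma_{\mathbf c}(z)-z$ has Lipschitz constant less than $1$ outside $U$ and its mirror image. Hence $\gamma_{\mathbf c}$ is injective there and preserves the sign of $\Im z$. So $\gamma_{\mathbf c}\circ f_\mu\circ e_r$ comes from a distribution, which is regular if $r>L$. Its first $N$ moments are polynomials in $(\mathbf c,r)$. Their Jacobian matrix with respect to $\mathbf c$ is triangular, with $-1$ on the diagonal. The implicit function theorem at $(0,L)$ gives (b).

In (c) we have $\deg H_\mu\ge2$. A non-critical value $x\in\C^+$ has a preimage $z\ne f_\mu(x)$, which is not real. A small neighbourhood of $z$ meets neither $\Omega_\mu$ nor its mirror image. So one of $z,\overline z$ is an interior point of $\C^+\setminus\Omega_\mu$.
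\end{proof}

\section{The lower bound}\label{sec:lower}

Recall that the Schwarzian derivative
\[
SH=\left(\frac{H''}{H'}\right)'-\frac12\left(\frac{H''}{H'}\right)^2
\]
of a nonconstant meromorphic function is holomorphic where $H$ is locally injective, and has a double pole at every other point.

\begin{theorem}\label{thm:lower}
If $\mu\in\Mrat\setminus\Mrr$ then there is $c>0$ such that $d_N(\mu)\ge e^{cN}$ for all sufficiently large $N$.
\end{theorem}

\begin{proof}
Let $\tilde\mu\in\Mrr$ have the same first $N$ moments as $\mu$, with $N$ large. Write $f,H$ and $\tilde f,\tilde H$ for the corresponding functions, and put $d:=\deg\tilde H$. All constants below depend only on $\mu$.

Let $\mu$ be supported in $[-L,L]$ and let $k$ be the even one of $N-1,N$. We integrate the identity
\[
\frac1{x-y}=\sum_{j<k}\frac{y^j}{x^{j+1}}+\frac{y^k}{x^k(x-y)}
\]
against both distributions and obtain
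\[
|G_{\tilde\mu}(x)-G_\mu(x)|\le\frac{2L^k}{|x|^k\Im x}.
\]
Hence $\tilde f-f=O(2^{-N})$ on a fixed closed disc $U_0\subseteq\{\Im x\ge2L\}$. Fix a closed disc $U_1$ in the interior of $f(U_0)$. By Rouch\'e's theorem every $z\in U_1$ equals $\tilde f(x)$ for some $x\in U_0$, and then
\[
\tilde H(z)-H(z)=H(f(x))-H(\tilde f(x))=O(2^{-N}).
\]
Since $H'\ne0$ on $U_1$, we get $S\tilde H-SH=O(2^{-N})$ on a smaller disc $U_2$.

By (\ref{eq:locinj}), $SH$ has a pole $z_0\in\C^+$, while $S\tilde H$ is holomorphic on $\C^+$. Fix a closed disc $U\subseteq\C^+$ with $U_2$ and $z_0$ in its interior. The function $\tilde H''/\tilde H'$ is a sum of at most $4d$ terms $\pm1/(z-b)$. There is a circle in $\C^+$, surrounding $U$, whose distance from all these points $b$ is at least $c/d$. On that circle $|S\tilde H|\le Cd^4$, and by the maximum principle the same holds on $U$.

Let $p$ be the denominator of $SH$ in lowest terms. The function $p\cdot(S\tilde H-SH)$ is holomorphic on $U$. It is $O(d^4)$ on $U$ and $O(2^{-N})$ on $U_2$. Its value at $z_0$ is nonzero and does not depend on $\tilde\mu$. The two-constants theorem gives $1\le C\,2^{-\theta N}d^{4(1-\theta)}$, with a fixed $\theta\in(0,1)$.
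\end{proof}

\section{Legendre polynomials}\label{sec:legendre}

We construct a meromorphic function which is real on the line $\Im u=-1$, has all its critical points on that line, and is close to the identity above the real axis. In this section all constants are absolute.

Fix an integer $n\ge2$ and put $\eps:=\pi/n$. Let $M$ be the least even integer with $h_M:=1+\frac12+\ldots+\frac1M\ge n$. Then
\begin{equation}\label{eq:M}
e^{n-1}\le M\le2e^n,\qquad 0\le h_M-n\le Ce^{-n}.
\end{equation}
Let $L_k$ be the Legendre polynomials, with $L_k(1)=1$, and put
\[
W_M:=\sum_{k=1}^M\frac1kL_{k-1}L_{M-k}.
\]
We need the following classical facts \cite[\S\S14.2, 14.7, 18.5]{DLMF}. The zeros of $L_M$ are simple and lie in $(-1,1)\setminus\{0\}$, and
\[
\left(\frac{W_M}{L_M}\right)'(\xi)=\frac{1-L_M(\xi)^{-2}}{1-\xi^2},\qquad
L_M\left(\frac{1+\zeta}{1-\zeta}\right)=\frac{\sum_{k=0}^M\binom Mk^2\zeta^k}{(1-\zeta)^M}.
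\]
The first formula is the Wronskian relation between $L_M$ and the Legendre function of the second kind $\frac12L_M(\xi)\log\frac{\xi+1}{\xi-1}-W_M(\xi)$. Define
\[
\Pi(w):=w-i\,\frac{W_M(i\cot w)}{L_M(i\cot w)},\qquad B(u):=\frac1n\,\Pi\big(n(u+i)\big).
\]
The function $\Pi$ is real and odd, and with $\zeta=e^{2iw}$ we have
\begin{equation}\label{eq:Piprime}
\Pi'(w)=\frac1{L_M(i\cot w)^2}=\frac{(1-\zeta)^{2M}}{\left(\sum_k\binom Mk^2\zeta^k\right)^2}.
\end{equation}
This gives the following properties of $B$.
\begin{itemize}
\item $B(u+\eps)=B(u)+\eps$ and $B(-\overline u)=-\overline{B(u)}$. Each line $\Re u=k\eps$, $k\in\Z$, is mapped into itself, and the line $\Im u=-1$ is mapped into $\R$.
\item The critical points are $k\eps-i$. They have local degree $2M+1$, and $B(k\eps-i)=k\eps$.
\item The poles are simple. Each half-strip $k\eps<\Re u<(k+1)\eps$, $\Im u>-1$, contains $M/2$ of them.
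\end{itemize}

If $w=n(u+i)$ and $\Im u\ge2/n$, then $M^2|\zeta|\le4e^{-2n\Im u}<1/10$. Moreover $\Pi(w)-w\to-ih_M$ as $\Im w\to+\infty$. So (\ref{eq:M}) and (\ref{eq:Piprime}) yield, for $\Im u\ge2/n$,
\begin{equation}\label{eq:B}
|B'(u)-1|\le Ce^{-2n\Im u},\qquad|B(u)-u|\le C\eps\left(e^{-n}+e^{-2n\Im u}\right).
\end{equation}

\begin{lemma}\label{lem:Phi}
There is a continuous map $\Phi$ on $\C^+\cup\R$, holomorphic off $\eps\Z$, with $B\circ\Phi=\mathrm{id}$ and $\Phi(x+\eps)=\Phi(x)+\eps$, which has the following properties.
\begin{itemize}
\item[(a)] $\Phi$ maps $i[0,\infty)$ onto $i[-1,\infty)$, and maps $\{0<\Re x<\eps,\ \Im x\ge0\}$ into $\{0<\Re u<\eps,\ \Im u>-1\}$.
\item[(b)] $\Im\Phi(x)\le\Im x+C\eps$ for all $x$. If $\Im x\ge C_0\eps$ then
\[
|\Phi'(x)-1|\le Ce^{-2n\Im x},\qquad|\Phi(x)-x|\le C\eps\left(e^{-n}+e^{-2n\Im x}\right).
\]
\item[(c)] The image of the square $0\le\Re x,\Im x\le\eps$ has area at most $C\eps^2$.
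\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:B}), on some half-plane $\Im u\ge C\eps$ the function $B(u)-u$ is $O(\eps)$ and has Lipschitz constant at most $1/2$. For $\Im x\ge C_0\eps$, with $C_0$ large, let $\Phi(x)$ be the unique solution of $B(u)=x$ in that half-plane. It satisfies the two displayed estimates and inherits both symmetries of $B$.

The function $B(u)-u$ is bounded outside small disjoint discs around the poles. Hence $B$ has no finite asymptotic value, and is a covering over $\C\setminus\eps\Z$. So $\Phi$ continues analytically to $(\C^+\cup\R)\setminus\eps\Z$. The first claim in (b) follows from (\ref{eq:B}), applied at $u=\Phi(x)$. Since $B$ maps $i(-1,\infty)$ diffeomorphically onto $i(0,\infty)$, on the latter ray $\Phi$ is the inverse of this restriction.

Consider the component of $B^{-1}(\{|x|<\eps\})$ which contains $-i$. It lies in the strip $|\Re u|<\eps$. By the covering property it is the image of the unit disc under a conformal map $\beta$ with $B(\beta(\sigma))=\eps\sigma^{2M+1}$. Thus for $|x|<\eps$ we have
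\[
\Phi(x)=\beta(\sigma),\qquad\sigma=(x/\eps)^{1/(2M+1)},
\]
with a suitable branch of the root. In particular $\Phi$ is continuous at $0$, and the arc $\Phi([0,\eps))$ leaves $-i$ at the angle $\pi/(4M+2)$ to the vertical. If $\Im\Phi=-1$ at a point of $(0,\eps)$, then the same holds near that point, since $B$ is real on the line $\Im u=-1$. By analyticity it then holds on all of $(0,\eps)$, which is false. Also $\Phi(\C^+)$ does not meet that line, and $\Re\Phi(x)\in\eps\Z$ implies $\Re x=\Re\Phi(x)$. This proves (a).

If a function is holomorphic on a disc of radius $r$, with values in a strip of width $3\eps$, then its derivative at the centre is at most $C\eps/r$ in modulus. Applied to $\beta$, this gives for $|x|\le\eps/2$
\[
|\Phi'(x)|\le\frac{C\eps|\sigma|}{(2M+1)(1-|\sigma|)|x|}\le\frac{C\eps}{|x|\log(\eps/|x|)}.
\]
The square of the right hand side has integral $O(\eps^2)$ over $|x|\le\eps/2$. The same applies near $\eps$. Around any remaining point of the square, $\Phi$ extends to a disc of radius $\eps/2$, with values in $-\eps<\Re u<2\eps$. So $|\Phi'|\le C$ at such points, and (c) follows.
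\end{proof}

Put $I_k:=[k\eps,(k+1)\eps]$. The arc $\Phi(I_k)$ and the segment $I_k-i$ bound a compact set $T_k$, which we call a \textit{tooth}. The half-strip $\{\Re u\in I_k,\ \Im u\ge-1\}$ is the union of $T_k$ and $\Phi(\{\Re x\in I_k,\ \Im x\ge0\})$, and these two sets meet along $\Phi(I_k)$. The teeth lie in $\{\Im u\le C\eps\}$.

\section{The upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $\mu$ is regular then there is a constant $C$ such that $d_N(\mu)\le e^{CN}$ for all $N\ge1$.
\end{theorem}

The proof occupies this section. We fill the upper half of each $K_j$ with $n=O(N)$ teeth and glue them to $H:=H_\mu$. After a quasiconformal change of variable, the result is a rational function with only real critical points. The gluing depends on a polynomial $a$, which is finally chosen so that the change of variable is $z+O(z^{-N})$.

Since $d_N(\mu)$ is nondecreasing, we may assume that $N$ is large. The letters $c,C$ denote positive constants which depend only on $\mu$, and $dA$ is the area measure.

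\subsection{Coordinates}

Let $\Psi_j$ map the elliptic domain $\{\cos w:|\Im w|<1\}$ conformally onto the interior of $K_j$, and be real and increasing on the real axis. It extends conformally to a neighbourhood of the closure. Put
\[
\psi_j(u):=\Psi_j\big(-\cos(u+i)\big),\qquad
\Sigma:=\{0\le\Re u\le\pi,\ -1\le\Im u\le3\tau\}.
\]
We fix $\tau\in(0,1/4)$ so small that the $\psi_j$ are holomorphic near the strip $|\Im u+1|\le1+3\tau$ and map $\Sigma$ homeomorphically onto disjoint subsets of $\C^+\cup\R$. The part of $\Sigma$ with $\Im u\le0$ goes onto the upper half of $K_j$. The bottom and the vertical sides go into $\R$. We have $|\psi_j'|\le C$ on the whole strip, and $|\psi_j'|\ge c$ for $|\Im u|\le3\tau$. Everything below is done for each $j$, and we mostly omit this index.

By reflection, $H$ extends to $\C\setminus K$, with real boundary values on $\partial K$. By another reflection, $\Xi:=H\circ\psi$ extends from $0<\Im u\le3\tau$ to $|\Im u|\le3\tau$. It maps the rectangle $0<\Re u<\pi$, $0<\Im u<3\tau$ injectively into $\C^+$, and maps its bottom and vertical sides into $\R$. Hence $\Xi'$ is positive on $(0,\pi)$ and has simple zeros at $0$ and $\pi$:
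\begin{equation}\label{eq:Xi}
c\sin s\le\Xi'(s)\le C\sin s,\qquad0\le s\le\pi.
\end{equation}

\subsection{Polynomials}

Let $\mathcal{P}_N$ be the space of real polynomials of degree at most $N$. For $a\in\mathcal{P}_N$ define
\[
q(u):=a(\psi(u))\,\psi'(u)^2,\qquad v(u):=\frac{q(u)-q(-u)}{2i},
\]
\[
\|a\|^2:=\sum_{j=1}^m\int_0^\pi v_j(s)^2\,ds,\qquad a^*(u):=\max_{|u'-u|\le1/N}|a(\psi(u'))|.
\]
The function $q$ is $2\pi$-periodic and $q(-\overline u)=\overline{q(u)}$. So $v=\Im q$ on $\R$, and $v(0)=v(\pi)=0$. On the lines $\Re u=0$ and $\Re u=\pi$, the function $q$ is real and $v$ is purely imaginary.

\begin{lemma}\label{lem:poly}
The function $\|\cdot\|$ is a Euclidean norm on $\mathcal{P}_N$. For $-1\le t\le3/N$,
\begin{equation}\label{eq:star}
\int_0^{2\pi}a^*(s+it)^2\,ds\le C\|a\|^2,\qquad a^*(s+it)\le CN^{1/2}\|a\|.
\end{equation}
Moreover $|a|\le e^{CN}\|a\|$ on $\psi(\Sigma)$.
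\end{lemma}

\begin{proof}
We can write $q(u)=\sum_{k\ge0}c_k\cos k(u+i)$ with real $c_k$. Then
\[
\int_0^\pi(\Im q)^2\,ds=\frac\pi2\sum_{k\ge1}c_k^2\sinh^2k,\qquad
\int_0^\pi(\Re q)^2\,ds=\pi c_0^2+\frac\pi2\sum_{k\ge1}c_k^2\cosh^2k.
\]
Since $\psi'(-i)=0$, we have $c_0=-\sum_{k\ge1}c_k$. By the Cauchy--Schwarz inequality, the second integral is at most $C$ times the first. Hence
\begin{equation}\label{eq:boundary}
\int_{\partial K}|a|^2\,|dz|\le C\|a\|^2,
\end{equation}
and $\|\cdot\|$ is a norm. Parseval's formula for the analogous cosine series of $a\circ\psi$ shows that
\begin{equation}\label{eq:inside}
\int_0^{2\pi}|a(\psi(s+it))|^2ds\le\int_0^{2\pi}|a(\psi(s))|^2ds\le C\|a\|^2,\qquad-2\le t\le0.
\end{equation}

Let $g$ be the Green function of the complement of $K$ with pole at $\infty$. Near $\partial K$ it is comparable to the distance from $K$, and $c\le|\nabla g|\le C$. Let $U$ be the bounded harmonic function outside $K$ with boundary values $|a|^2$. By (\ref{eq:boundary}), $U(\infty)\le C\|a\|^2$. The function $|a|^2e^{-2Ng}$ is bounded and subharmonic outside $K$, so it is at most $U$. Also $\int_{g=t}U|\nabla g|\,|dz|=2\pi U(\infty)$. The coarea formula now gives, for any fixed $C_1$,
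\[
\int_{0<g<C_1/N}|a|^2\,dA\le\frac CN\|a\|^2.
\]
Together with (\ref{eq:inside}), this shows that the integral of $|a\circ\psi|^2$ over one period of the strip $|\Im u-t|\le2/N$ is at most $C\|a\|^2/N$. Both parts of (\ref{eq:star}) follow, because
\[
a^*(u)^2\le\frac{N^2}{\pi}\int_{|u'-u|\le2/N}|a(\psi(u'))|^2\,dA(u').
\]
The last claim follows from (\ref{eq:star}) and $|a|\le e^{Ng}\max_{\partial K}|a|$.
\end{proof}

By Cauchy's estimates, for $|t|\le3/N$ and $k=0,1,2$ we obtain
\begin{equation}\label{eq:v}
\int_0^\pi|v^{(k)}(s+it)|^2ds\le CN^{2k}\|a\|^2,\qquad|v^{(k)}(s+it)|\le CN^{k+1/2}\|a\|.
\end{equation}

\subsection{Three maps of a half-strip}\label{sub:maps}

Let $\kappa>0$ be small. It will be fixed at the end, independently of $N$, and until then the constants do not depend on it. We use Section~\ref{sec:legendre} with $n:=\lceil\pi N/\kappa^2\rceil$, so that
\[
\eps\le\kappa^2/N,
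\]
and we consider only polynomials $a$ with
\[
\|a\|\le\rho:=\kappa N^{-3/2}.
\]
By (\ref{eq:v}) we then have $N|v|+|v'|\le C\kappa$ for $|\Im x|\le3/N$.

Fix a smooth function $\vartheta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On the half-strip $\Sigma^+:=\{0\le\Re x\le\pi,\ \Im x\ge0\}$ define
\begin{align*}
\eta(x)&:=x+V(x),\qquad V(x):=\vartheta(N\Im x)\,v(x),\\
\omega(x)&:=x+\big(1-\vartheta(\Im x/\tau)\big)\big(\Phi(x)-x\big).
\end{align*}
The Lipschitz constant of $\eta-\mathrm{id}$ is at most $C\kappa$. By Lemma~\ref{lem:Phi}(b), that of $\omega-\mathrm{id}$ is at most $Ce^{-cn}$. Both maps send each side of $\Sigma^+$ into its own line. So they are quasiconformal homeomorphisms of $\Sigma^+$.

The third map makes the boundary values piecewise affine. Put $X:=\Xi\circ\eta$ on $[0,\pi]$. Since $|v(s)|\le C\kappa\sin s$, (\ref{eq:Xi}) gives
\begin{equation}\label{eq:X}
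c\sin s\le X'(s)\le C\sin s,\qquad\left|\frac{X''(s)}{X'(s)}\right|\le\frac C{\sin s}+C|v''(s)|.
\end{equation}
For $0\le k<n$ let $Y_k$ be the increasing affine function which agrees with $X$ at the ends of $I_k$. Put $\lambda:=X^{-1}\circ Y_k$ on $I_k$. We extend $\lambda$ to each square $\{s+it:s\in I_k,\ 0\le t\le\eps\}$.

For an increasing homeomorphism $\ell$ of $I_k$ write
\[
\hat\ell(s+it):=s+(1-t/\eps)\big(\ell(s)-s\big)+it.
\]
This is a homeomorphism of the square, equal to the identity on the top and vertical sides. If $\ell$ is smooth inside $I_k$ and $|\log\ell'|\le\delta\le C$, then $\hat\ell$ is quasiconformal with bounded dilatation, and its Beltrami coefficient is $O(\delta)$.

For $1\le k\le n-2$ we put $\Lambda:=\hat\lambda$. Here $|\log\lambda'|$ is at most the oscillation $\delta_k$ of $\log X'$ on $I_k$. By (\ref{eq:X}),
\[
\delta_k\le\frac{C}{\min\{k,n-1-k\}}+C\int_{I_k}|v''|\,ds.
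\]
Setting $\delta_0=\delta_{n-1}=1$ and using (\ref{eq:v}), we obtain
\begin{equation}\label{eq:delta}
\sum_{k=0}^{n-1}\delta_k^2\le C+C\eps\int_0^\pi|v''|^2ds\le C+C\eps N^4\rho^2\le C.
\end{equation}

On the first square we use the radial map
\[
\varsigma(x):=x\sqrt{\eps/\max\{\Re x,\Im x\}}.
\]
It is quasiconformal with an absolute constant, preserves the left side, and is the identity on the top and right sides. On $I_0$ we have $\varsigma(s)=\sqrt{\eps s}$. By (\ref{eq:X}), both $(X\circ\varsigma)'$ and $Y_0'$ lie between $c\eps$ and $C\eps$ there. So $\ell:=\varsigma^{-1}\circ\lambda$ satisfies $|\log\ell'|\le C$, and we put $\Lambda:=\varsigma\circ\hat\ell$. The last square is treated symmetrically. For $\Im x\ge\eps$ we put $\Lambda(x):=x$.

The composition $\Theta:=\omega\circ\eta\circ\Lambda$ is a quasiconformal homeomorphism of $\Sigma^+$, with dilatation at most $C$. It is conformal outside the three layers
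\begin{equation}\label{eq:layers}
0\le\Im x\le\eps,\qquad1/N\le\Im x\le2/N,\qquad\tau\le\Im x\le2\tau.
\end{equation}
On these layers its Beltrami coefficient is that of $\Lambda$, $\eta$ and $\omega$, respectively. Moreover
\begin{equation}\label{eq:match}
\Xi\circ\Theta=Y_k\ \hbox{ on }I_k,\qquad\Theta=\Phi\ \hbox{ for }\Im x\ge2\tau.
\end{equation}

\subsection{Gluing}

Define $\tilde H$ on $\C^+\cup\R$ to be $H$ outside the sets $\psi_j(\Sigma)$. For $u\in\Sigma$ put
\[
\tilde H(\psi(u)):=
\begin{cases}
Y_k(B(u))&\hbox{if }u\in T_k,\ 0\le k<n,\\
\Xi(\Theta(B(u)))&\hbox{if }u\in\Phi(\Sigma^+).
\end{cases}
\]
By (\ref{eq:match}), the two formulas agree on the arcs $\Phi(I_k)$, and the second agrees with $H\circ\psi$ near the top of $\Sigma$. So $\tilde H$ is continuous as a map to the Riemann sphere. It is real on $\R$.

The map $\tilde H$ is locally injective on $\C^+$. This needs checking only at inner points of the arcs $\Phi(I_k)$. Near such a point $x=B(u)$ is a local coordinate, in which $\tilde H$ equals $\Xi\circ\Theta$ for $\Im x\ge0$ and $Y_k$ for $\Im x\le0$. Both maps are injective and preserve the sign of the imaginary part. As analytic arcs are removable, $\tilde H$ is locally quasiconformal on $\C^+$.

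Let $\nu=\nu_a$ be its Beltrami coefficient, extended by $\nu(\overline z)=\overline{\nu(z)}$. Then $\|\nu\|_\infty\le k_0<1$, where $k_0$ depends only on $\mu$. Let $E_1,E_2,E_3$ be the images of the layers (\ref{eq:layers}) under all the maps $\psi_j\circ\Phi$, together with their mirror images. These sets do not depend on $a$. We have $\nu=\nu_1+\nu_2+\nu_3$, where $\nu_l$ is the restriction of $\nu$ to $E_l$.

\begin{lemma}\label{lem:nu}
For $\|a\|\le\rho$ we have
\begin{equation}\label{eq:nu}
\|\nu_1\|_2\le\frac{C\kappa^2}N,\quad\|\nu_2\|_2\le\frac{C\kappa}N,\quad\|\nu_2\|_\infty\le C\kappa,\quad\|\nu_3\|_\infty\le Ce^{-cn},
\end{equation}
\begin{equation}\label{eq:thin}
\int_{E_1\cup E_2}|a|^2\,dA\le\frac CN\|a\|^2,
\end{equation}
\begin{equation}\label{eq:main}
\left|\int_\C\nu_2\,a\,dA-\|a\|^2\right|\le C\kappa\|a\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Phi}(c) and (\ref{eq:delta}), $\|\nu_1\|_2^2\le C\eps^2$. The bounds on $\|\nu_2\|_\infty$ and $\|\nu_3\|_\infty$ come from the Lipschitz constants found above. On the second layer, Lemma~\ref{lem:Phi}(b) gives
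\begin{equation}\label{eq:layer2}
|\Phi(x)-x|\le C\kappa^2/N,\qquad|\Phi'(x)-1|\le C\kappa.
\end{equation}
The Beltrami coefficient of $\eta$ is
\[
\frac{\overline\partial V}{1+\partial V}=\big(1+O(\kappa)\big)\,\overline\partial V,\qquad
\overline\partial V=\frac i2N\vartheta'(N\Im x)\,v(x).
\]
So (\ref{eq:v}) yields $\|\nu_2\|_2^2\le CN\rho^2=C\kappa^2/N^2$. This proves (\ref{eq:nu}).

The images of the first two layers under $\Phi$ lie in $\{-1\le\Im u\le3/N\}$ and $\{0\le\Im u\le3/N\}$, respectively. Thus the part of (\ref{eq:thin}) which concerns $E_2$ follows from (\ref{eq:star}). For $E_1$, let $b(t)$ be the length of the section at height $t$ of the image of one square. Then $\int b(t)\,dt\le C\eps^2$. If $s$ and $\Re u$ lie in the same $I_k$, then $|a(\psi(u))|\le a^*(s+i\Im u)$. Therefore
\[
\int_{E_1}|a|^2dA\le C\sum_j\int_{-1}^{3/N}\frac{b(t)}\eps\int_0^\pi a_j^*(s+it)^2\,ds\,dt\le C\eps\|a\|^2.
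\]

For (\ref{eq:main}) we substitute $z=\psi_j(\Phi(x))$. The transformation rule for Beltrami coefficients gives
\[
\int_\C\nu_2\,a\,dA=2\Re\sum_j\int\frac{\overline\partial V_j}{1+\partial V_j}\;q_j(\Phi)\,(\Phi')^2\,dA,
\]
where the integrals on the right are over the second layer. By (\ref{eq:layer2}) and Cauchy's estimate, the integrand differs from $q\,\overline\partial V$ by at most $C\kappa N|v|\,a^*$. By (\ref{eq:star}) and (\ref{eq:v}), this error has integral at most $C\kappa\|a\|^2$. Next,
\[
2\Re\int q\,\overline\partial V\,dA=-\int_{1/N}^{2/N}N\vartheta'(Nt)\left(\Im\int_0^\pi(vq)(s+it)\,ds\right)dt.
\]
The form $vq\,du$ is real on the lines $\Re u=0$ and $\Re u=\pi$. By Cauchy's theorem the expression in brackets does not depend on $t$, so it equals $\int_0^\pi v(s)^2ds$. Since $\int\vartheta'=-1$, summing over $j$ gives (\ref{eq:main}).
\end{proof}

\subsection{The choice of the polynomial}

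We use the following form of the measurable Riemann mapping theorem \cite[Chapters~4 and~5]{AIM}. If $\nu$ has compact support and $\|\nu\|_\infty<1$, then there is a unique quasiconformal homeomorphism $\phi(z)=z+O(1/z)$ of $\C$ with Beltrami coefficient $\nu$. It is given by
\begin{equation}\label{eq:phi}
\phi(z)=z+\frac1\pi\int_\C\frac{h(\zeta)}{z-\zeta}\,dA(\zeta),\qquad h=\nu(1+\mathcal{T}h),\quad h\in L^2.
\end{equation}
Here $\mathcal{T}$ is the Beurling transform, which is an isometry of $L^2$ and is bounded on $L^4$. For $\nu=\nu_a$ we write $h=h_a$. By uniqueness, $\phi$ and $h$ commute with conjugation.

\begin{lemma}\label{lem:brouwer}
If $\kappa$ is small enough, depending only on $\mu$, then there is $a$ with $\|a\|\le\rho$ such that $\int h_a\,p\,dA=0$ for all $p\in\mathcal{P}_N$.
\end{lemma}

\begin{proof}
Let $\Gamma(a)\in\mathcal{P}_N$ represent the real functional $p\mapsto\int h_a\,p\,dA$ with respect to the inner product of $\|\cdot\|$. The operator $I-\nu\mathcal{T}$ has an inverse on $L^2$ of norm at most $(1-k_0)^{-1}$. If $a'\to a$ along a sequence, then $\nu_{a'}\to\nu_a$ almost everywhere by construction. Since
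\[
(I-\nu_{a'}\mathcal{T})(h_{a'}-h_a)=(\nu_{a'}-\nu_a)(1+\mathcal{T}h_a),
\]
dominated convergence shows that $\Gamma$ is continuous. By Brouwer's theorem, $\Gamma$ has a zero in the ball provided that
\[
\langle\Gamma(a),a\rangle=\int h_a\,a\,dA>0\qquad\hbox{whenever }\|a\|=\rho.
\]

So let $\|a\|=\rho$. From (\ref{eq:nu}) and $\|\nu_l\|_4^2\le\|\nu_l\|_\infty\|\nu_l\|_2$ we get $\|\nu\|_4^2\le C\kappa^2/N$. The identity
\[
(I-\nu\mathcal{T})(h-\nu_2)=\nu_1+\nu_3+\nu\,\mathcal{T}\nu_2
\]
then gives
\[
\|h-\nu_2\|_2\le C\left(\|\nu_1\|_2+\|\nu_3\|_2+\|\nu\|_4\|\nu_2\|_4\right)\le C\kappa^2/N.
\]
By (\ref{eq:thin}),
\[
\left|\int_{E_1\cup E_2}(h-\nu_2)\,a\,dA\right|\le C\kappa^2N^{-3/2}\rho=C\kappa\rho^2.
\]
On $E_3$ we have $|h|\le Ce^{-cn}(1+|\mathcal{T}h|)$ and $|a|\le e^{CN}\rho$, while $\|\mathcal{T}h\|_2\le C$. As $n\ge N/\kappa^2$, for small $\kappa$ we obtain
\[
\int_{E_3}|h\,a|\,dA\le Ce^{CN-cn}\rho\le Ce^{-cn/2}\rho\le Cn^{-3/2}\rho\le C\kappa\rho^2.
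\]
Outside the three sets $E_l$ the function $h$ vanishes. Together with (\ref{eq:main}), this gives $\int h\,a\,dA\ge(1-C\kappa)\rho^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\kappa$ and $a$ as in Lemma~\ref{lem:brouwer}. Expanding (\ref{eq:phi}) at infinity, we get $\phi(z)=z+O(z^{-N-2})$. The map $\phi$ preserves $\C^+$. The function $\tilde H\circ\phi^{-1}$ is meromorphic and locally injective on $\C^+$, and has continuous real boundary values. Near infinity it equals
\[
H(\phi^{-1}(z))=H(z)+O(z^{-N-2}).
\]
By reflection it is a real rational function, hence it is $H_F$ for some $F\in\mathcal{F}$. By (\ref{eq:locinj}), $F\in\Frr$, and $s_k(F)=s_k(\mu)$ for $k\le N$.

The function $H_F$ has a simple pole at infinity, $M/2$ simple poles for each of the $mn$ teeth, and their conjugates. So, by (\ref{eq:M}),
\[
\deg F=1+mnM\le1+2mne^n,\qquad n=\lceil\pi N/\kappa^2\rceil.\qedhere
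\]
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{pro:powers} give the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $\mu\in\Mrat$ be regular. Then either $\mu\in\Mrr$ and $d_N(\mu)$ is bounded, or there are $c,C>0$ such that
\[
e^{cN}\le d_N(\mu)\le e^{CN}\qquad\hbox{for all large }N.
\]
This applies to all but finitely many free powers of any element of $\Mrat$ which is not a point mass.
\end{corollary}

\section{Positive definite sequences}\label{sec:posdef}

No regularity assumption is needed in this section.

\begin{theorem}\label{thm:converse}
A function $F\in\mathcal{F}$ belongs to $\Fd$ if and only if for every $N$ there is $F_N\in\Frr$ such that $s_k(F_N)=s_k(F)$ for $k\le N$, that is, $F_N(w)=F(w)+O(w^{N+2})$.
\end{theorem}

\begin{proof}
If such $F_N$ exist, then every Hankel matrix of the sequence $s_k(F)$ is a Hankel matrix of a moment sequence. So $s_k(F)$ is positive definite. Conversely, let $F$ correspond to $\mu\in\Mrat$. If $\mu$ is a point mass then $F\in\Frr$. Otherwise, Lemma~\ref{lem:perturb}(b),(c) provides a regular distribution with the same first $N$ moments, to which we apply Theorem~\ref{thm:upper}.
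\end{proof}

\begin{remark}\label{rem:poly}
Denominators are essential here, by the classical argument of Laguerre and P\'olya. Suppose that all the $F_N$ are polynomials, so that $F_N'(w)=\prod_i(1-v_iw)$ with real $v_i$. For $N\ge2$ the sums $\sum v_i$ and $\sum v_i^2$ do not depend on $N$, whence $|F_N'(w)|\le\exp(C|w|+C|w|^2)$. So $F_N'\to F'$ locally uniformly on $\C$. By Hurwitz's theorem, $F$ is itself a polynomial in $\Frr$.
\end{remark}

Now we describe all the initial segments of moment sequences which the criterion can produce. Put $\mathcal{V}_N:=\{\mathbf{s}_N(\mu):\mu\in\Mun\}$.

\begin{theorem}\label{thm:body}
For $N\ge2$ and $\mathbf{s}\in\R^N$ the following are equivalent:
\begin{itemize}
\item[(i)] $\mathbf{s}=\mathbf{s}_N(\mu)$ for some $\mu\in\Mrr$ which is not a point mass;
\item[(ii)] $\mathbf{s}=\mathbf{s}_N(\mu)$ for some $\mu\in\Mrat$ which is not a point mass;
\item[(iii)] $\mathbf{s}$ is an interior point of $\mathcal{V}_N$.
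\end{itemize}
These vectors are dense in $\mathcal{V}_N$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:perturb}(b),(c).

Let $\mathbf{s}=\mathbf{s}_N(\mu)$ be an interior point of $\mathcal{V}_N$. For small $t>0$ there is $\mu'\in\Mun$ with $f_{\mu'}(z)=f_\mu(z+t/z)+O(z^{-N})$. The monotone convolution $\mu'':=\mu'\rhd\mathrm{W}(t)$ has $f_{\mu''}=f_{\mu'}\circ f_{\mathrm{W}(t)}$. Hence $\mu''\in\Mun$, $\mathbf{s}_N(\mu'')=\mathbf{s}$, and the variance of $\mu''$ is at least $t$. The domain $\Omega_{\mu''}$ omits the image of a half-disc under $f_{\mu'}$. Lemma~\ref{lem:perturb}(b) and Theorem~\ref{thm:upper} now give (i).

Regular distributions yield interior points by Lemma~\ref{lem:perturb}(b), so density follows from Lemma~\ref{lem:perturb}(a).
\end{proof}

\begin{corollary}
A compactly supported distribution is a weak limit of elements of $\Mrr$ if and only if its Cauchy transform is injective on $\C^+$.
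\end{corollary}

\begin{proof}
Necessity follows from Hurwitz's theorem. Sufficiency follows from Theorem~\ref{thm:body} and the method of moments.
\end{proof}

\section{Examples}

\begin{example}[$A027307$]
For $t>0$ let $\mu_t:=\mathrm{MP}(1,t/2)\boxplus\mathrm{MP}(-1,t/2)$, as in \cite[Example~2.21]{M}. The even moments of $\mu_2$ form the sequence $A027307$ in OEIS. Here $R(w)=tw^2/(1-w^2)$, so
\[
H(z)=z+\frac{tz}{z^2-1},\qquad H'(z)=\frac{z^4-(2+t)z^2+1-t}{(z^2-1)^2}.
\]
For $t\le1$ all the critical points are real, and $d_N(\mu_t)\le3$ for every $N$.

For $t>1$ there are two simple real critical points and two purely imaginary ones. At the latter $H$ is purely imaginary. It could vanish there only if $z^2=1-t$, but then the numerator of $H'$ equals $2t(t-1)\ne0$. So $\mu_t$ is regular by Proposition~\ref{pro:test}. By Corollary~\ref{cor:dichotomy}, $\log d_N(\mu_t)$ is of exact order $N$. Thus the phase transition at $t=1$, found in \cite{M}, separates bounded from exponential growth of $d_N$.
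\end{example}

\begin{example}
The polynomial $R(w)=w^2+bw^4$ is the free $R$-transform of a distribution for $-1/12\le b\le1/4$, and this distribution lies in $\Mrr$ exactly when $b\le0$, see \cite[Section~6.2]{M}. We have $H(z)=z+1/z+b/z^3$, and the zeros of $H'$ are the roots of $z^4-z^2-3b$. For $b>0$ two of them are real and simple, and two are purely imaginary. The latter have real critical values only for $b=1/4$.

Hence $d_N\le4$ for $-1/12\le b\le0$, while $\log d_N$ is of exact order $N$ for $0<b<1/4$. At $b=1/4$ Proposition~\ref{pro:test} does not apply. There $d_N$ is finite and grows at least exponentially, and we do not know whether an exponential upper bound holds.
\end{example}

\begin{thebibliography}{99}

\bibitem{AIM} K.~Astala, T.~Iwaniec, G.~Martin, \textit{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

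\bibitem{CB} C.~J.~Bishop, \textit{Constructing entire functions by quasiconformal folding}, Acta Math. \textbf{214} (2015), 1--60.

\bibitem{BL} C.~J.~Bishop, K.~Lazebnik, \textit{Prescribing the postsingular dynamics of meromorphic functions}, Math. Ann. \textbf{375} (2019), 1761--1782.

\bibitem{DB} D.~L.~Bishop, \textit{Approximation by polynomials with only real critical points}, Rev. Mat. Iberoam. \textbf{40} (2024), 2251--2290.

\bibitem{EG} A.~Eremenko, A.~Gabrielov, \textit{Rational functions with real critical points and the B.~and M.~Shapiro conjecture in real enumerative geometry}, Ann. of Math. \textbf{155} (2002), 105--129.

\bibitem{FHS} U.~Franz, T.~Hasebe, S.~Schlei{\ss}inger, \textit{Monotone increment processes, classical Markov processes, and Loewner chains}, Dissertationes Math. \textbf{552} (2020); arXiv:1811.02873.

\bibitem{L} K.~Lazebnik, \textit{Analytic and topological nets}, arXiv:2307.16108.

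\bibitem{LM} E.~Liszewska, W.~M{\l}otkowski, \textit{Some relatives of the Catalan sequence}, Adv. in Appl. Math. \textbf{121} (2020), 102105; arXiv:1907.10725.

\bibitem{M} W.~M{\l}otkowski, \textit{Probability distributions with rational free $R$-transform}, arXiv:2111.10150.

\bibitem{DLMF} F.~W.~J.~Olver, D.~W.~Lozier, R.~F.~Boisvert, C.~W.~Clark (eds.), \textit{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
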